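# Strong convergence at the optimal angle-dependent rate for monotone inclusion and variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of finitely many monotone inclusions and variational inequalities in a Hilbert space. The single-valued operators are inverse strongly monotone with a known constant, and a common solution is assumed to exist. We construct an anchored forward-backward method with inertia of fractional order that converges strongly to the common solution nearest to the anchor. Suppose that the operators, which may be nonlinear and nonsmooth, are sectorial with angle $\theta\in[0,\pi/2]$. Gradients have angle $0$, and the angle $\pi/2$ is no restriction. After $n$ rounds of evaluations, the residual of every problem is then $o(n^{-(1-\theta/\pi)})$. For a single inclusion it is $O(n^{-2(1-\theta/\pi)})$. The method does not need to know $\theta$. For every $\theta$, both exponents are optimal among deterministic methods in infinite dimension. The constants in the upper bounds are absolute, but very large.

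**MSC:** 47H05, 47J25, 90C60

**Keywords:** Inclusion problems, variational inequality problems, inertial methods, sectorial operators, optimal rates

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ an inverse strongly monotone mapping and $B:H\to2^H$ a maximal monotone operator. The monotone inclusion problem asks for a point $x$ with

$$0\in Ax+Bx. \tag{1.1}$$

When $B$ is the normal cone $N_C$ of a nonempty closed convex set $C$, this is a variational inequality, whose solution set is written $VI(C,A)$. The basic splitting method for (1.1) iterates the mapping $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$; see [1, 2].

In 2001, Alvarez and Attouch [3] added the inertial term $\phi_n(x_n-x_{n-1})$ to the proximal point method. In 2018, Cholamjiak, Cholamjiak and Suantai [4] combined inertial forward-backward steps with Halpern's anchoring [5] to obtain strong convergence. In 2020, Pakdeerat and Sitthithakerngkiet [6] took two more inverse strongly monotone mappings $E,F$, a weight $\lambda\in(0,1)$, and the set

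$$\Omega=(A+B)^{-1}0\cap VI(C,\lambda E+(1-\lambda)F). \tag{1.2}$$

Their scheme is

$$\begin{cases} z_n=x_n+\phi_n(x_n-x_{n-1}),\\ u_n=\alpha_nu+\beta_nz_n+\gamma_nJ^B_{r_n}(I-r_nA)z_n,\\ x_{n+1}=P_C\big(I-\rho(\lambda E+(1-\lambda)F)\big)u_n,\end{cases} \tag{1.3}$$

with convex weights $\alpha_n,\beta_n,\gamma_n$. Theorem 3.1 of [6] asserts that $x_n\to P_\Omega u$ if $\Omega\ne\emptyset$, the step sizes are suitably bounded, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\phi_n\|x_n-x_{n-1}\|=o(\alpha_n)$. (A condition such as $\liminf\gamma_n>0$ has to be added, since for $\gamma_n\equiv0$ the scheme ignores $A$ and $B$.) The theorem gives no rate and shows no gain from inertia.

Rates are known in two extreme situations.

- For one nonexpansive mapping, Lieder [7] proved that Halpern's iteration has residual $O(1/n)$, and Park and Ryu [8] proved that his bound is optimal. He and Dong [9] treated general anchors. For two mappings with a common fixed point, Leuştean and Pinto [10] obtained $O(n^{-1/2})$ for each residual. Barros, Guigues, Behling and Santos [11] obtained faster rates for feasibility problems under an error bound.
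- For gradients of convex functions, Nesterov's inertia [12] leads to residual $O(n^{-2})$; see Lan, Ouyang and Zhang [13] and the references there.

Between these cases lie the operators whose skew part is controlled by their symmetric part, as in the work of Asplund [14] and of Brezis and Browder [15]. For linear equations, intermediate rates come from polynomial approximation on a region containing the spectrum or the numerical range [16, 17]. Azizian et al. [18] used this idea for games, with local conclusions in the nonlinear case. Polynomial arguments do not give global rates for nonlinear or constrained problems.

In this paper we obtain such rates for the problem of finding a point of

$$\Omega=\bigcap_{i=1}^m(A_i+B_i)^{-1}0, \tag{1.4}$$

which contains (1.2). We keep the hypotheses of [6] on the data and the limit $P_\Omega u$, and we replace (1.3) by a different anchored inertial method. If the operators are $\theta$-sectorial (Definition 2.2), Theorems 3.2 and 3.4 give the following exact worst-case orders of the residual for deterministic methods in infinite dimension.

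| Angle | One problem | Two or more problems |
|---|---|---|
| $\pi/2$ (no restriction) | $n^{-1}$ | $n^{-1/2}$ |
| $\theta$ | $n^{-2(1-\theta/\pi)}$ | $n^{-(1-\theta/\pi)}$ |
| $0$ (gradients) | $n^{-2}$ | $n^{-1}$ |

We claim no novelty for the orders at the two endpoints. Our contribution is the range $0<\theta<\pi/2$, for which we know of no earlier global acceleration result for nonlinear operators, together with one strongly convergent method that attains all these orders without knowing $\theta$. No error bound or strong monotonicity is assumed.

The main new tool is Lemma 2.4, which extends the cyclic monotonicity inequality from gradients to sectorial mappings. Several other ingredients are borrowed.

- We use that lemma as a multiplier, in the manner of Zames and Falb [19], Nevanlinna and Odeh [20], and Lessard, Recht and Packard [21]. Its proof solves an oblique derivative problem by a Schwarz–Christoffel formula; compare [22].
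- The method uses fractional difference weights [23], Malitsky's reflected point [24], Pierra's product space [25] and a relative error test [26]. Its recursion resembles a multigrid W-cycle and the recursive regularization of [27, 13].
- The lower bound uses the resisting oracle technique [28].

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Convex combinations preserve this property. The Yosida approximations of a maximal monotone operator $B$ are $B_{(s)}=(sI+B^{-1})^{-1}$, $s>0$. They are monotone and Lipschitz continuous on $H$, and $w\in Bx$ implies $w=B_{(s)}(x+sw)$.

**Lemma 2.1** ([2, 29]). *Let $A:H\to H$ be $\alpha$-inverse strongly monotone, and let $B,T$ be maximal monotone.*

(i) *$A+B$ is maximal monotone, and $J_\alpha^B(I-\alpha A)$ is nonexpansive with fixed point set $(A+B)^{-1}0$.*

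(ii) *If $0\in Tp$, then $\langle u-J_r^Tu,\,J_r^Tu-p\rangle\ge0$. That is, $J_r^Tu$ lies in the closed ball with diameter $[u,p]$.*

(iii) *If $T^{-1}0\neq\emptyset$, then $J_r^Tu\to P_{T^{-1}0}u$ strongly as $r\to\infty$.*

**Definition 2.2.** Let $\theta\in[0,\pi/2]$.

(1) A bounded linear operator $L$ is *$\theta$-sectorial* if it is monotone and

$$\cos\theta\,\big|\langle Lv,w\rangle-\langle Lw,v\rangle\big|\le\sin\theta\,\big(\langle Lv,v\rangle+\langle Lw,w\rangle\big)\quad\text{for all }v,w. \tag{2.1}$$

Equivalently, the numerical range of its complexification lies in the closed sector $|\arg z|\le\theta$.

(2) A Lipschitz mapping $G:H\to H$ is *$\theta$-sectorial* if, for each finite-dimensional subspace $V$, the mapping $P_VG|_V$ is a locally uniform limit of $C^1$ mappings whose derivatives are everywhere $\theta$-sectorial.

(3) A maximal monotone operator is *$\theta$-sectorial* if all its Yosida approximations satisfy (2).

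In problem (1.4) we apply (2) to the $A_i$ and (3) to the $B_i$. A Lipschitz $C^1$ mapping with $\theta$-sectorial derivatives clearly satisfies (2). The classes grow with $\theta$. They are preserved by positive multiples, translations of the graph and Cartesian products. Class (2) is also preserved by sums and by $G\mapsto L^*GL$ for bounded linear $L$.

Recall that an operator is *$k$-cyclically monotone* if $\sum_{l=1}^k\langle g_l,x_l-x_{l-1}\rangle\ge0$ for all points $(x_l,g_l)$ of its graph, where $x_0=x_k$. The linear case of the next proposition goes back to Asplund [14].

**Proposition 2.3.** *A Lipschitz mapping or maximal monotone operator that is $k$-cyclically monotone, $k\ge2$, is $(\pi/k)$-sectorial. In particular, monotonicity alone gives the angle $\pi/2$. Lipschitz gradients of convex functions, subdifferentials of proper lower semicontinuous convex functions, and normal cones are $0$-sectorial.*

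*Proof.* The property of being $k$-cyclically monotone passes to inverses and sums, hence to Yosida approximations. It also passes to compressions $P_VG|_V$, to their mollifications, and to the derivatives $L$ of these mollifications. For $k=2$ this proves the claim.

For $k\ge3$, test $L$ on the points $x_l=v\cos l\varphi+w\sin l\varphi$ with $\varphi=\pm2\pi/k$. This gives

$$(1-\cos\varphi)\big(\langle Lv,v\rangle+\langle Lw,w\rangle\big)+\sin\varphi\,\big(\langle Lv,w\rangle-\langle Lw,v\rangle\big)\ge0,$$

which is (2.1) with $\theta=\pi/k$. For subdifferentials this holds for every $k$, so (2.1) holds with $\theta=0$. ∎

For the rest of this section fix $\theta\in(0,\pi/2]$, and put $\nu=\theta/\pi$ and $q=2-2\nu$. We work in $\ell^2=\ell^2(\mathbb Z;H)$, with Fourier transform $\hat x(\omega)=\sum_kx_ke^{-i\omega k}$. A Fourier multiplier and its symbol are denoted by the same letter. Thus $(\Delta x)_k=x_k-x_{k-1}$ has symbol $1-e^{-i\omega}$. Define

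$$W(t)=|\sin t|^{\nu-1}|\cos t|^{-\nu},\qquad Z(\sigma)=\int_0^{\pi/2}e^{i\sigma t}W(t)\,dt\quad(|\sigma|\le1).$$

Since $\operatorname{Re}Z>0$, we may set, for $0\le\omega\le2\pi$ and $\sigma=1-\omega/\pi$,

$$M(\omega)=(1-e^{-i\omega})\frac{\overline{Z(\sigma)}}{Z(\sigma)},\qquad \Lambda=M+\tfrac1{48}\Delta^*\Delta. \tag{2.2}$$

The symbol $M$ is continuous, $|M|=|\Delta|$, and $M(2\pi-\omega)=\overline{M(\omega)}$. Hence $M$ and $\Lambda$ are bounded operators on the real space $\ell^2$.

**Lemma 2.4.** *If $G$ is Lipschitz and $\theta$-sectorial and $G0=0$, then*

$$\sum_k\langle Gx_k,(Mx)_k\rangle\ge0\quad\text{for all }x\in\ell^2.$$

*Proof.* We first construct a harmonic interpolant of the sequence $e^{i\omega k}$ for $0<\omega<2\pi$. For $\zeta=t+is$ with $s>0$, use principal powers to define

$$U_\omega(\zeta)=e^{i\omega\zeta/\pi}(1-e^{2i\zeta})^{\nu-1}(1+e^{2i\zeta})^{-\nu},\qquad F_\omega(\zeta)=\frac1{e^{i\omega}-1}\int_\zeta^{\zeta+\pi}U_\omega .$$

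Both functions are multiplied by $e^{i\omega}$ under $\zeta\mapsto\zeta+\pi$ and decay exponentially as $s\to\infty$. Moreover $F_\omega'=U_\omega$.

We have $|1-rz|\ge\frac12|1-z|$ for $|z|=1$ and $0\le r\le1$, so $|U_\omega(t+is)|\le W(t)$. Therefore, as $s\downarrow0$, $U_\omega$ converges locally in $L^1(dt)$ and $F_\omega$ converges uniformly. The boundary values are

$$U_\omega(t)=\pm\tfrac i2e^{\mp i\theta/2}W(t)e^{-i\sigma t}\qquad(0<\pm t<\pi/2). \tag{2.3}$$

Consider the harmonic function

$$X_\omega=\frac{1-e^{-i\omega}}{Z(\sigma)\sin\theta}\Big(e^{i\theta/2}F_\omega+e^{-i\theta/2}\overline{F_{2\pi-\omega}}\Big).$$

It satisfies $X_\omega(\zeta+\pi)=e^{i\omega}X_\omega(\zeta)$ and $X_{2\pi-\omega}=\overline{X_\omega}$.

Let $\mathcal D=\cos\theta\,\partial_t-\sin\theta\,\partial_s$. For holomorphic $F$ we have $\mathcal DF=e^{-i\theta}F'$. Put $Y(t)=(1-e^{-i\omega})W(t)e^{-i\sigma t}/Z(\sigma)$. By (2.3), on the boundary,

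$$(\partial_tX_\omega,\ \mathcal DX_\omega)=\begin{cases}(Y,\ 0),&-\pi/2<t<0,\\ (0,\ Y),&0<t<\pi/2.\end{cases}$$

The integral of $Y$ is $1-e^{-i\omega}$ over the first interval and $M(\omega)$ over the second. With $I_k=[k\pi,k\pi+\pi/2]$, quasi-periodicity now gives

$$X_\omega=e^{i\omega k}\text{ on }I_k,\qquad\int_{I_k}\mathcal DX_\omega\,dt=M(\omega)e^{i\omega k},\qquad\mathcal DX_\omega=0\text{ off }\bigcup_kI_k. \tag{2.4}$$

Next, let $(x_k)$ have period $P$, and let $V$ be its linear span. Write $x_k=c_0+\sum_\omega e^{i\omega k}c_\omega$, where $\omega=2\pi l/P$ and $0<l<P$. Then $X=c_0+\sum_\omega X_\omega c_\omega$ is harmonic, takes values in $V$, and has period $P\pi$ in $t$.

Let $\tilde G:V\to V$ be $C^1$ with $\theta$-sectorial derivatives, and put

$$\mathcal I(s)=\int_0^{P\pi}\langle\tilde G(X),\mathcal DX\rangle\,dt,\qquad L=\tilde G'(X).$$

Using $X_{ss}=-X_{tt}$ and integrating by parts in $t$, we obtain

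$$\mathcal I'(s)=\int_0^{P\pi}\Big[\cos\theta\big(\langle LX_s,X_t\rangle-\langle LX_t,X_s\rangle\big)-\sin\theta\big(\langle LX_s,X_s\rangle+\langle LX_t,X_t\rangle\big)\Big]dt\le0 .$$

Since $\mathcal I(s)\to0$ as $s\to\infty$, we have $\mathcal I\ge0$. Letting $s\downarrow0$ and using (2.4) gives $\sum_{k=0}^{P-1}\langle\tilde Gx_k,(Mx)_k\rangle\ge0$. By approximation the same holds for $G$.

Finally, let $x$ be finitely supported, and apply this inequality to its periodizations. For large $P$ the resulting sums are Riemann sums of the Parseval integral for $\sum_k\langle Gx_k,(Mx)_k\rangle$. So the lemma holds for such $x$. It extends to $\ell^2$ because $G$ is Lipschitz and $G0=0$. ∎

**Lemma 2.5.** *Let $0<\varepsilon\le1/4$, $\mu=\varepsilon^q$ and $K(\omega)=(1-(1-\varepsilon)e^{-i\omega})^q$. Put $a=|1-e^{-i\omega}|$ and $b=|1-(1-\varepsilon)e^{-i\omega}|$. Then*

(i) $\operatorname{Re}(K\overline\Lambda)\ge\frac1{128}a^4+\frac\varepsilon{24}a^2b^{q-2}$;

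(ii) $\operatorname{Re}(K-\mu)\ge-2a^2b^{q-2}$ *and* $|K-\mu|\le2ab^{q-1}$;

(iii) $b^q\le\mu(1+a^2/\varepsilon^2)$.

*Proof.* By symmetry and continuity we may assume $0<\omega\le\pi$, so that $0\le\sigma<1$. The identity $b^2=\varepsilon^2+(1-\varepsilon)a^2$ and the inequality $(b/\varepsilon)^q\le(b/\varepsilon)^2$ give (iii).

Let $\vartheta=\arg Z$, which is nonnegative on $[0,1]$. The formula $\int_0^{\pi/2}\tan^rt\,dt=\pi/(2\cos(r\pi/2))$, valid for $|r|<1$, shows that $\vartheta(1)=\theta/2$. Also $Z(0)\le\operatorname{Re}Z(1)+\operatorname{Im}Z(1)\le\sqrt2|Z(1)|$. Hence

$$\operatorname{Im}Z(1)/Z(0)\ge\sin(\theta/2)/\sqrt2\ge\nu .$$

For $s,t\in[0,\pi/2]$ we have $t\cos(\sigma(t-s))\ge\sin^2t\,\sin s$. Using $|Z(\sigma)|\le Z(0)$ and the Cauchy–Schwarz inequality, we get

$$\vartheta'(\sigma)=\frac{\iint t\cos(\sigma(t-s))W(t)W(s)\,dt\,ds}{|Z(\sigma)|^2}\ge\Big(\frac{\operatorname{Im}Z(1)}{Z(0)}\Big)^3\ge\nu^3 .$$

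Therefore $0\le2\vartheta(\sigma)\le\theta-2\nu^3(1-\sigma)$.

Now $1-e^{-i\omega}=ae^{i\pi\sigma/2}$. Write $\varepsilon+(1-\varepsilon)ae^{i\pi\sigma/2}=be^{i\beta}$ and $\chi=\pi\sigma/2-\beta$. Then $\beta,\chi\ge0$ and

$$b\sin\beta=(1-\varepsilon)a\cos(\omega/2),\qquad b\sin\chi=\varepsilon\cos(\omega/2). \tag{2.5}$$

We have $K\overline M=ab^qe^{i\psi}$, where

$$\psi=q\beta-\tfrac{\pi\sigma}2+2\vartheta(\sigma)=\big(\tfrac\pi2-\theta\big)\sigma+2\vartheta(\sigma)-q\chi .$$

The first expression gives $\psi\ge-\frac\pi2+\frac\omega2+\beta$. Since $\frac\pi2-\theta+2\nu^3\ge\frac14$, the second gives $\psi\le\frac\pi2-\frac\omega{4\pi}-\chi$. Thus

$$\frac\pi2-|\psi|\ge\frac a{4\pi}+\min\{\beta,\chi\}\ge\frac a{15}\Big(1+\frac\varepsilon{b^2}\Big).$$

To check the last inequality, suppose first that $\omega\le2\pi/3$. Then (2.5) and $\max\{\varepsilon,(1-\varepsilon)a\}\le b$ give $\min\{\beta,\chi\}\ge3a\varepsilon/(8b^2)$. If $\omega\ge2\pi/3$, then $\varepsilon/b^2\le1/9$, and the term $a/(4\pi)$ suffices.

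Since $\cos\psi\ge\frac2\pi(\frac\pi2-|\psi|)$, we conclude that

$$\operatorname{Re}(K\overline\Lambda)\ge\tfrac1{24}a^2b^q(1+\varepsilon b^{-2})-\tfrac1{48}a^2b^q .$$

Together with $a^2\le\frac43b^2\le\frac83b^q$, this proves (i).

For (ii), note that $\operatorname{Re}K\ge b^q\cos2\beta\ge\mu-2a^2b^{q-2}$ by (2.5). The bound on $|K-\mu|$ follows by integrating the derivative of $z^q$ along the segment from $\varepsilon$ to $be^{i\beta}$. ∎

The next lemma adapts Lemma 2.4 to a finite run of a splitting method.

**Lemma 2.6.** *Let $A$ be $2^{11}$-inverse strongly monotone and $B$ maximal monotone, both $\theta$-sectorial, with $A0=0\in B0$. Let $0<\delta\le1$ and $n\in\mathbb Z$. Suppose that $w_k\in B\xi_k$ for $k\le n$ and $w_k'\in B\eta_k$ for $k\in\mathbb Z$, where all four sequences have finite support. Put*

$$g_k=A(2\xi_{k-1}-\xi_{k-2})+w_k,\qquad g_k'=A\eta_k+w_k'.$$

*Then $\xi$ has an extension in $\ell^2$ such that $\zeta=\Lambda\xi+\delta(\xi-\eta)$ vanishes for $k>n$, and*

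$$\sum_{k\le n}\langle g_k,\zeta_k\rangle\ge\delta\langle g',\xi-\eta\rangle-\tfrac1{128}\|\Delta^2\xi\|^2. \tag{2.6}$$

*Proof.* Lemma 2.4 with $G=I$ shows that $\Lambda+\delta I$ is coercive. By the Lax–Milgram theorem, its compression to the sequences supported in $\{k>n\}$ is invertible. So the extension exists, is unique, and depends linearly and continuously on $(\xi_k)_{k\le n}$ and $\eta$.

Assume first that $B$ is a Lipschitz mapping satisfying Definition 2.2(2). Put $y_k=A(\xi_k-(\Delta^2\xi)_k)$, and define $g_k=y_k+B\xi_k$ for all $k$. Write $e=\|\Delta^2\xi\|$. Lemma 2.4, applied to $A$ at $\xi-\Delta^2\xi$ and to $B$ at $\xi$, gives

$$\langle g,M\xi\rangle\ge\langle y,M\Delta^2\xi\rangle\ge-e\|\Delta y\|.$$

Monotonicity of $B$ and inverse strong monotonicity of $A$ give

$$\langle\Delta g,\Delta\xi\rangle\ge2^{11}\|\Delta y\|^2-2e\|\Delta y\|,$$

$$\langle g-g',\xi-\eta\rangle\ge2^{11}\|y-A\eta\|^2-e\|y-A\eta\|\ge-2^{-13}e^2 .$$

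Add these three inequalities with weights $1,\frac1{48},\delta$, and minimize over $\|\Delta y\|$. The result is

$$\langle g,\zeta\rangle-\delta\langle g',\xi-\eta\rangle\ge-2^{-11}\Big(12\big(\tfrac{25}{24}\big)^2+\tfrac14\Big)e^2\ge-\tfrac1{128}e^2,$$

which is (2.6).

For general $B$, apply this case to $B_{(s)}$ with the data $\xi_k+sw_k$ and $\eta_k+sw_k'$. The values of $B_{(s)}$ at these points are $w_k$ and $w_k'$. As $s\downarrow0$ the extensions converge in $\ell^2$, and every term of (2.6) passes to the limit. ∎

## 3. Main Results

Let $A_1,\dots,A_m:H\to H$ be $\alpha$-inverse strongly monotone, let $B_1,\dots,B_m$ be maximal monotone, and let $\Omega$ be given by (1.4). We measure accuracy by

$$\mathcal R(x)=\Big(\frac1m\sum_{i=1}^m\big\|x-J_\alpha^{B_i}(x-\alpha A_ix)\big\|^2\Big)^{1/2}.$$

This function vanishes exactly on $\Omega$, and each of the $m$ residuals is at most $\sqrt m\,\mathcal R(x)$. A *round* consists of one evaluation of each $A_i$, at points chosen before the round, followed by at most one evaluation of a resolvent of each $B_i$.

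Equip $\mathcal H=H^m$ with the inner product $\frac1m\sum_i\langle x^{(i)},y^{(i)}\rangle$. Identify $H$ isometrically with the diagonal, and let $\Pi$ be the orthogonal projection onto it, which averages the components. With $h=2^{-12}$, put

$$\mathbf A=h\big(\alpha(A_1\times\dots\times A_m)+I-\Pi\big),\qquad\mathbf B=h\alpha(B_1\times\dots\times B_m),\qquad\mathbf T=\mathbf A+\mathbf B,$$

and $J=(I+\mathbf B)^{-1}$. The mapping $\mathbf A$ is $2^{11}$-inverse strongly monotone. If all $A_i$ and $B_i$ are $\theta$-sectorial, so are $\mathbf A$ and $\mathbf B$. For $j\ge0$ and $c\in\mathcal H$, set

$$\mu_j=16^{-j},\qquad\Phi_{j,c}\,y=\mathbf Ty+\mu_j(y-c).$$

This operator has a unique zero $y^*_{j,c}$, and

$$\mu_j\|y-y^*_{j,c}\|\le\|v\|\quad\text{whenever }v\in\Phi_{j,c}\,y. \tag{3.1}$$

**Algorithm 3.1.** The method has three levels. The first two depend on a trial order $q\in[1,2)$.

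**(A) The inertial run** $\mathrm{Run}_j^q(c,y_0,v)$, for $j\ge1$ and $v\in\Phi_{j,c}\,y_0$. Put $\mu=\mu_j$, $\varepsilon=\mu^{1/q}$ and $N=\lceil2^{58}/\varepsilon\rceil$. Define $\kappa_l$ and $\phi_l$ by

$$(1-(1-\varepsilon)z)^q=\sum_{l\ge0}\kappa_lz^l,\qquad\phi_l=\frac1{1-\mu}\sum_{i>l}\kappa_i\quad(l\ge1).$$

Set $y_k=y_0$ for $k<0$. For $k=1,\dots,2N$, compute

$$\begin{cases}z_k=y_{k-1}+\sum_{l=1}^{k-1}\phi_l(y_{k-l}-y_{k-l-1}),\\[2pt] y_k=J\big(\mu c+(1-\mu)z_k-\mathbf A(2y_{k-1}-y_{k-2})+\max\{1-k/N,0\}\,v\big).\end{cases} \tag{3.2}$$

Return the mean of $y_{N+1},\dots,y_{2N}$.

**(B) The cycle** $\mathrm{Cyc}_j^q(c,x)$, which returns a pair. For $j=0$, compute $y=J(c-\mathbf Ax)$ and return $(y,\mathbf Ay-\mathbf Ax)$. For $j\ge1$, define

$$S(x')=\big(y,\ w-15\mu_j(y-x')\big),\qquad\text{where }(y,w)=\mathrm{Cyc}^q_{j-1}\Big(\frac{c+15x'}{16},\,x'\Big).$$

Compute $(y_0,v)=S(x)$, then $\bar y=\mathrm{Run}_j^q(c,y_0,v)$, and return $S(\bar y)$.

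**(C) The outer loop.** Choose $u\in H$ and put $s_0=u$. At stage $j\ge1$, try $i=2j+1,\dots,4j$ in this order. For each $i$, compute $(y,v)=\mathrm{Cyc}_j^{4j/i}(u,s_{j-1})$. Stop as soon as

$$\|v\|\le\tfrac13\mu_j\|y-s_{j-1}\|, \tag{3.3}$$

and put $s_j=y$. The output after $n$ rounds is $x_n=\Pi s_j$, where $j\ge0$ is the last stage completed by then.

The inertial coefficients $\phi_l$ are nonnegative, and they vanish for $q=1$. As $q\to2$ only $\phi_1$ survives, and it tends to Nesterov's coefficient $(1-\sqrt\mu)/(1+\sqrt\mu)$.

**Theorem 3.2.** *Let $A_1,\dots,A_m$ be $\alpha$-inverse strongly monotone and $B_1,\dots,B_m$ maximal monotone, with $\Omega\ne\emptyset$. Then every stage of Algorithm 3.1 terminates, and $x_n$ converges strongly to $P_\Omega u$.*

*Moreover, let $\theta\in[0,\pi/2]$ be such that all $A_i$ and $B_i$ are $\theta$-sectorial; the value $\theta=\pi/2$ is always admissible. Then, with an absolute constant $c_*$,*

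$$\mathcal R(x_n)\le c_*\operatorname{dist}(u,\Omega)\,n^{-(1-\theta/\pi)}\quad(n\ge1),\qquad\mathcal R(x_n)=o\big(n^{-(1-\theta/\pi)}\big).$$

*If $m=1$, then $\mathcal R(x_n)\le c_*\operatorname{dist}(u,\Omega)\,n^{-2(1-\theta/\pi)}$ for all $n\ge1$.*

*Proof.* Put $q_*=2-2\theta/\pi$. Call a trial order $q\in[1,2)$ *valid* if $q\le q_*$. For a valid $q$, the operators $\mathbf A$ and $\mathbf B$ are sectorial with angle $\pi(1-q/2)\in(0,\pi/2]$, and we apply the lemmas of Section 2 with that angle. The argument has five steps.

**Step (I).** *For a valid $q$, the point $\bar y=\mathrm{Run}_j^q(c,y_0,v)$ satisfies*

$$\|\bar y-y^*_{j,c}\|\le\frac{\|v\|}{2500\,\mu_j}. \tag{3.4}$$

Note that $\varepsilon\le1/4$. Put $D=\|v\|/\mu$. If $D=0$, all iterates equal $y_0=y^*_{j,c}$, so assume $D>0$.

Write $v-\mu(y_0-c)=\mathbf Ay_0+w^0$ with $w^0\in\mathbf By_0$. Introduce the translated operators

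$$A\xi=\mathbf A(y_0+\xi)-\mathbf Ay_0,\qquad B\xi=\mathbf B(y_0+\xi)-w^0,$$

and let $\xi_k=y_k-y_0$ for $k\le2N$. Let $\tau_k$ vanish outside $(0,3N)$, equal $1$ on $[N,2N]$, and be linear on $[0,N]$ and on $[2N,3N]$. Put $f_k=-\tau_kv$.

Let $K$ be as in Lemma 2.5. Since $\kappa_0=1$ and $\sum_l\kappa_l=\mu$, summation by parts gives

$$y_k-(1-\mu)z_k=\sum_{l\ge0}\kappa_ly_{k-l}=(K\xi)_k+\mu y_0 .$$

Thus (3.2) says that, for some $w_k\in B\xi_k$,

$$g_k:=A(2\xi_{k-1}-\xi_{k-2})+w_k=f_k-(K\xi)_k\qquad(k\le2N), \tag{3.5}$$

where $w_k=0$ for $k\le0$. Here $(K\xi)_k$ depends only on the terms $\xi_l$ with $l\le k$.

We compare $\xi$ with $\eta_k=(A+B+\mu I)^{-1}f_k$. This inverse is $\mu^{-1}$-Lipschitz and fixes $0$. Hence

$$\|\eta\|^2\le3ND^2,\qquad\|\Delta\eta\|^2\le2D^2/N,\qquad\eta_k=y^*_{j,c}-y_0\quad(N\le k\le2N). \tag{3.6}$$

Let $\gamma=2^{-26}$ and $\delta=\gamma\varepsilon/24$. Apply Lemma 2.6 with $n=2N$ and $g'=f-\mu\eta$. Because $\zeta_k=0$ for $k>2N$, (3.5) shows that the left side of (2.6) equals $\langle f-K\xi,\zeta\rangle$. Rearranging gives

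$$\langle K\xi,\Lambda\xi\rangle-\tfrac1{128}\|\Delta^2\xi\|^2+\delta\mu\|\xi-\eta\|^2+\delta\langle(K-\mu)\xi,\xi-\eta\rangle\le\langle f,\Lambda\xi\rangle. \tag{3.7}$$

Define $X,Y\ge0$ by

$$\frac1{2\pi}\int_0^{2\pi}a^2b^{q-2}\|\hat\xi\|^2\,d\omega=\mu ND^2X^2,\qquad\|\xi-\eta\|^2=ND^2Y^2 .$$

By Lemma 2.5(i), the first two terms of (3.7) sum to at least $(\delta/\gamma)\mu ND^2X^2$. By Lemma 2.5(iii) and (3.6),

$$\frac1{2\pi}\int_0^{2\pi}b^q\|\hat\eta\|^2\,d\omega\le\mu D^2\Big(3N+\frac2{N\varepsilon^2}\Big)\le4\mu ND^2 .$$

So Lemma 2.5(ii) and the Cauchy–Schwarz inequality give

$$\langle(K-\mu)\xi,\xi-\eta\rangle\ge-\mu ND^2(2X^2+4X).$$

Finally, $|\Lambda|\le\frac{25}{24}a$, $\|\Delta f\|=\mu D\sqrt{2/N}$ and $\|\xi\|\le\sqrt N\,D(Y+2)$. Hence $\langle f,\Lambda\xi\rangle\le\frac32\mu D^2(Y+2)$.

Dividing (3.7) by $\delta\mu ND^2$, we obtain

$$(\gamma^{-1}-2)X^2-4X+Y^2\le\frac{36}{\gamma\varepsilon N}(Y+2)\le\gamma(Y+2).$$

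The terms in $X$ sum to at least $-5\gamma$. Thus $Y^2\le\gamma(Y+7)$, which forces $Y\le1$ and then $Y^2\le8\gamma=2^{-23}$. By (3.6), $\|\bar y-y^*_{j,c}\|\le N^{-1/2}\|\xi-\eta\|=DY$. This proves (3.4).

**Step (II).** *For every trial order $q$, the pair $(y,v)=\mathrm{Cyc}_j^q(c,x)$ satisfies $v\in\Phi_{j,c}\,y$ and costs at most $2^{61}16^{j/q}$ rounds. If $q$ is valid, then also*

$$\|v\|\le\tfrac14\mu_j\|x-y^*_{j,c}\|. \tag{3.8}$$

We use induction on $j$, and write $y^*=y^*_{j,c}$ and $\mu=\mu_j$.

For $j=0$, the inclusion follows from $c-\mathbf Ax-y\in\mathbf By$, and the cost is two rounds. Since $y^*=J(c-\mathbf Ay^*)$, we have $\|y-y^*\|\le2^{-11}\|x-y^*\|$. Hence $\|v\|\le2^{-10}\|x-y^*\|$.

Let $j\ge1$, take any $x'$, and put $c'=(c+15x')/16$. Then

$$\Phi_{j-1,c'}\,y=\Phi_{j,c}\,y+15\mu(y-x').$$

So $S(x')$ belongs to the graph of $\Phi_{j,c}$. Since $16^{1/q}\ge4$, the cost of the cycle is at most

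$$2\cdot2^{61}16^{(j-1)/q}+2N\le2^{60}16^{j/q}+2^{60}16^{j/q}.$$

Now let $q$ be valid, and put $d=\|x'-y^*\|$. The zero $y'$ of $\Phi_{j-1,c'}$ is the value at $x'$ of a resolvent of $\Phi_{j,c}$. By Lemma 2.1(ii), $\|x'-y'\|\le d$. For the pair $(y,w)$ in the definition of $S(x')$, the induction hypothesis and (3.1) give $\|w\|\le4\mu d$ and $\|y-y'\|\le d/4$. Therefore the second component of $S(x')$ has norm at most

$$4\mu d+15\mu\cdot\tfrac54d\le23\mu\|x'-y^*\|.$$

Use this estimate for $x'=x$, then (3.4), then this estimate for $x'=\bar y$. The returned vector has norm at most $\frac{23^2}{2500}\mu\|x-y^*\|$, which proves (3.8).

**Step (III).** *Every stage terminates, and the first $j$ stages cost at most $2^{64}16^{j/q_*}$ rounds.*

Put $p_j=y^*_{j,u}$ for $j\ge1$. For a valid trial at stage $j$, (3.8) and (3.1) give $\|y-p_j\|\le\frac14\|s_{j-1}-p_j\|$. Hence $\|y-s_{j-1}\|\ge\frac34\|s_{j-1}-p_j\|$, and (3.3) follows from (3.8).

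Trial $i$ is valid when $i\ge4j/q_*$. In particular, trial $4j$ is valid, and the first valid trial has $i\le4j/q_*+1$. Trial $i$ costs at most $2^{61+i}$ rounds, so stage $j$ costs at most $2^{63}16^{j/q_*}$. Summing over the stages proves the claim.

**Step (IV).** *The sequence $x_n$ converges strongly to $p=P_\Omega u$.*

Let $t\in\mathbf Ts$. Then $t=h(\alpha w+s-\Pi s)$, with $w^{(i)}\in(A_i+B_i)s^{(i)}$ for each $i$. Since $0\in(A_i+B_i)p$, monotonicity gives

$$h\|s-\Pi s\|^2\le\langle t,s-p\rangle. \tag{3.9}$$

If $t=0$, then $s$ is diagonal and $w=0$. Thus $\mathbf T^{-1}0=\Omega$. By Lemma 2.1(iii), $p_j=J^{\mathbf T}_{1/\mu_j}u\to p$.

Put $R=\|u-p\|$ and $p_0=u$. All the points $p_j$ lie in the ball with diameter $[u,p]$.

Let $(s_j,v_j)$ be the pair accepted at stage $j$. Whether or not its trial order was valid, (3.1) and (3.3) give $\|s_j-p_j\|\le\frac13\|s_j-s_{j-1}\|$. Hence

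$$\|s_j-p_j\|\le\tfrac12\|s_{j-1}-p_j\|\le\tfrac12\|s_{j-1}-p_{j-1}\|+\tfrac12\|p_{j-1}-p_j\|.$$

It follows that $\|s_j-p_j\|\le R$ for all $j$, and that $\|s_j-p_j\|\to0$. So $s_j\to p$, and therefore $x_n\to p$.

**Step (V).** *The rates.*

By Step (IV), $\|s_j-u\|\le2R$, $\|s_j-p\|\le2R$ and $\|s_j-s_{j-1}\|\le3R$. So, for $j\ge1$, the vector $t_j=v_j-\mu_j(s_j-u)\in\mathbf Ts_j$ satisfies $\|t_j\|\le3\mu_jR$.

Write $t_j=h(\alpha w+s_j-\Pi s_j)$ as above. The mapping $I-J_\alpha^{B_i}(I-\alpha A_i)$ is $2$-Lipschitz. Its value at $s_j^{(i)}$ has norm at most $\alpha\|w^{(i)}\|$, because

$$s_j^{(i)}=J_\alpha^{B_i}\big(s_j^{(i)}-\alpha A_is_j^{(i)}+\alpha w^{(i)}\big).$$

With (3.9), this yields

$$\mathcal R(\Pi s_j)\le\frac{\|t_j\|}h+3\|s_j-\Pi s_j\|\le\frac{3\mu_jR}h+3\Big(\frac{3\mu_jR\,\|s_j-p\|}h\Big)^{1/2}. \tag{3.10}$$

When $m=1$ we have $\Pi=I$, and the last term can be omitted. The final bound also holds for $j=0$, since $\mathcal R(u)\le2R$.

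Let $j$ be the last stage completed after $n$ rounds. By Step (III), $n<2^{64}16^{(j+1)/q_*}$, so $\mu_j\le2^{132}n^{-q_*}$. Insert this in (3.10), and use $\mu_j\le1$, $\|s_j-p\|\le2R$ and $\|s_j-p\|\to0$. All three estimates follow. ∎

**Corollary 3.3.** *Let $C$ be nonempty, closed and convex, let $A,E,F$ be inverse strongly monotone on $H$, and let $B$ be maximal monotone. Suppose that the set $\Omega$ in (1.2) is nonempty. Then Algorithm 3.1, applied to the pairs $(A,B)$ and $(\lambda E+(1-\lambda)F,N_C)$, converges strongly to $P_\Omega u$. If $A,B,E,F$ are $\theta$-sectorial, both residuals are $o(n^{-(1-\theta/\pi)})$.*

*If $(A+B)^{-1}0\cap VI(C,E)\cap VI(C,F)$ is nonempty, the same conclusions hold for this set and its three residuals, using the pairs $(A,B)$, $(E,N_C)$ and $(F,N_C)$.*

*Proof.* Take for $\alpha$ the smallest of the three constants. The resolvents of $N_C$ equal $P_C$, and $N_C$ is $0$-sectorial by Proposition 2.3. ∎

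We now show that the exponents cannot be raised, even for affine problems without constraints.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, $\theta\in[0,\pi/2]$, $R>0$ and $m,n\ge1$. Take $\alpha=1$, $u=0$ and $B_i=0$. For every deterministic method that outputs a point $x$ after $n$ rounds, there are affine, $1$-inverse strongly monotone, $\theta$-sectorial mappings $A_1,\dots,A_m$ with $\operatorname{dist}(0,\Omega)\le R$ and*

$$\mathcal R(x)\ge\begin{cases}\frac16R\,(2n+1)^{-2(1-\theta/\pi)},&m=1,\\[2pt] c_\theta R\,(2n+1)^{-(1-\theta/\pi)},&m\ge2.\end{cases}$$

*Here $c_\theta=\frac1{54}\sin\theta$ for $\theta>0$, and $c_0=\frac13$.*

*Proof.* **Step (I): reduction.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2(\mathbb N_0)$, and put $V_k=\operatorname{span}\{e_0,\dots,e_k\}$. It suffices to find mappings $G_i$ of the required type on this space such that

- they have a common zero $p$ with $\|p\|=R$;
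- $G_i(V_k)\subset V_{k+1}$ for $0\le k<n$;
- the asserted lower bound holds at every point of $V_n$.

Indeed, take $A_i=UG_iU^*$, where the isometry $U:\ell^2(\mathbb N_0)\to H$ is chosen while the method runs. Fix $Ue_0$ arbitrarily. When the points of round $k$ are announced, choose the unit vector $Ue_k$ orthogonal to all points announced so far and to the earlier $Ue_l$. At the end, choose the remaining orthonormal vectors $Ue_l$ orthogonal also to the output.

Then $U^*$ maps the points of round $k$ into $V_{k-1}$. So the answers in that round depend only on $Ue_0,\dots,Ue_k$, and the construction is consistent. The output satisfies $U^*x\in V_n$, and $Up\in\Omega$.

**Step (II): one problem.** Let $q=2-2\theta/\pi$ and

$$\Psi(z)=\Big(1-\Big(\frac{z+1}{z-1}\Big)^q\Big)^{-1},\qquad|z|>1 .$$

The inner fraction lies in the right half-plane and differs from $1$. So $\Psi$ is holomorphic, with a simple pole at infinity, and $\Psi(z)=\sum_{l\le1}d_lz^l$ with real coefficients.

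The function $\Psi$ extends continuously to the unit circle, with $\Psi(1)=0$. At the other points of the circle, $1/\Psi=1+\tau e^{\pm i\theta}$ for some $\tau\ge0$. Hence its boundary values lie in the sector of angle $\theta$ and satisfy $\operatorname{Re}\Psi\ge|\Psi|^2$.

The Toeplitz matrix $T=(d_{k-l})_{k,l\ge1}$ is a compression of multiplication by $\Psi$. It is therefore $\theta$-sectorial and $1$-inverse strongly monotone on $\ell^2(\mathbb N)$. Also $Te_l\in V_{l+1}$.

Put $r=n/(n+1)$ and

$$\mu=-\Psi(1/r)=\frac1{(2n+1)^q-1}\in\big[(2n+1)^{-q},\tfrac12\big].$$

Let $p\in\ell^2(\mathbb N)$ have norm $R$ and coordinates proportional to $r^k$. For $k\ge2$ we have $(Tp)_k=\Psi(1/r)p_k$, so $(T+\mu)p\in\mathbb Re_1$. The part $p'$ of $p$ supported on $\{k>n\}$ has norm $r^nR\ge R/e$.

Write points of $\ell^2(\mathbb N_0)$ as $(\xi,y)\in\mathbb R\times\ell^2(\mathbb N)$. For $m=1$, take

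$$G_1(\xi,y)=\big(0,\tfrac12(T+\mu)(y-p)\big).$$

It is $1$-inverse strongly monotone because $T$ and $\mu I$ are. On $V_n$ we have $\|G_1(\xi,y)\|\ge\frac\mu2\|y-p\|\ge\mu R/(2e)$, as required.

**Step (III): several problems, $\theta>0$.** We use two mappings $G_1,G_2$, each repeated at least $m/3$ times. Then

$$\mathcal R(x)^2\ge\tfrac13\big(\|G_1x\|^2+\|G_2x\|^2\big)\ge\tfrac16\|G_1x-G_2x\|^2. \tag{3.11}$$

With $f=p'/\|p'\|$, define

$$L(\xi,y)=\big(\xi+\sqrt\mu\,\sin\theta\,\langle y,f\rangle,\ (T+\mu)y\big).$$

The complex quadratic form of $L$ equals $\langle Ty,y\rangle+s+s'$, where $s=|\xi|^2+\mu\|y\|^2$ and $|s'|\le\frac12s\sin\theta$. Thus $L$ is $\theta$-sectorial. For real $x=(\xi,y)$,

$$\|Lx\|^2\le2\|Ty\|^2+4s\le8\langle Lx,x\rangle .$$

Take $G_1(\xi,y)=\frac18L(\xi,y-p)$ and $G_2(\xi,y)=\frac18(\xi,0)$. These mappings are of the required type, vanish at $(0,p)$, and map $V_k$ into $V_{k+1}$. On $V_n$ their $e_0$-components differ by $\frac18\sqrt\mu\,\sin\theta\,\|p'\|$. The bound follows from (3.11), since $8e\sqrt6<54$.

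**Step (IV): several problems, $\theta=0$.** Let $p=R(n+1)^{-1/2}\sum_{k=1}^{n+1}e_k$. Put $f_1=e_1$ and $f_k=(e_k-e_{k-1})/\sqrt2$ for $2\le k\le n+1$. The $f_k$ with odd index are orthonormal, and so are those with even index.

Let $Q_1,Q_2$ be the orthogonal projections onto the two spans, and put $G_ix=Q_i(x-p)$. Since $p\perp f_k$ for $k\ge2$, these mappings send $V_k$ into $V_{k+1}$. For $x\in V_n$, telescoping and the Cauchy–Schwarz inequality give

$$\frac{R^2}{n+1}=\langle x-p,e_{n+1}\rangle^2\le2(n+1)\big(\|G_1x\|^2+\|G_2x\|^2\big).$$

Repeat the two mappings as in Step (III). By (3.11), $\mathcal R(x)\ge R/(\sqrt6\,(n+1))$, which implies the claim. ∎

**Remark 3.5.** Theorems 3.2 and 3.4 concern the order of the number of evaluations. We have not optimized the constants, and the run (3.2) stores all its iterates. With the stated constants, Algorithm 3.1 is not a practical method. The improvement over $n^{-1/2}$ also requires $\theta<\pi/2$; by Theorem 3.4, no better exponent holds on the whole class considered in [6].

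## 4. Examples

The numbers below are computed exactly; no computer experiments are involved.

**Example 4.1.** Let

$$Ax=\nabla f(x)+L^*G(Lx),$$

where $f$ is convex with Lipschitz gradient, $L$ is any bounded linear operator, and $G$ is $\sigma$-strongly monotone and $\ell$-Lipschitz. Operators of this form arise from discretized nonlinear diffusion problems in which the flux $G$ is not a gradient.

The mapping $A$ is inverse strongly monotone, but it need not be strongly monotone or differentiable. The derivatives of the mollified compressions of $G$ have numerical range in $\{\operatorname{Re}z\ge\sigma,\ |z|\le\ell\}$. So $A$ is sectorial with angle $\arccos(\sigma/\ell)$, however ill-conditioned $L$ is.

If $A,E,F$ have this form and $B$ is a subdifferential, Theorem 3.2 gives the following rates for every closed convex set $C$ for which a solution exists.

| Bound on $\ell/\sigma$ | $\theta$ | One problem | Common solution |
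|---|---|---|---|
| $2$ | $\pi/3$ | $O(n^{-4/3})$ | $o(n^{-2/3})$ |
| $\sqrt2$ | $\pi/4$ | $O(n^{-3/2})$ | $o(n^{-3/4})$ |
| $2/\sqrt3$ | $\pi/6$ | $O(n^{-5/3})$ | $o(n^{-5/6})$ |

By Proposition 2.3, the same three rows apply to $3$-, $4$- and $6$-cyclically monotone data.

**Example 4.2.** Suppose that $0\le\phi_k\le1/2$, as in the experiments of [6]. Then the worst-case residual of scheme (1.3) is at least of order $n^{-1/2}$, even for $\theta=0$.

To see this, fix $n$ and take $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $B=E=F=0$. Let $Ax=\langle x,a\rangle a$, where $a=(\epsilon,\sqrt{1-\epsilon^2})$ and $\epsilon^2=1/(8n)$. Then $\alpha=1$ and $\Omega=\{0\}$.

Start (1.3) from $u=x_0=x_1=(1,0)$, with any convex weights and any $r_k\in(0,2]$. Writing $x_k=(1-t_k,0)$ and $\delta_k=\gamma_kr_k\epsilon^2$, we find

$$t_{k+1}=\tau_k\big(t_k+\phi_k(t_k-t_{k-1})\big)+\delta_k,\qquad\tau_k=1-\alpha_k-\delta_k\in[0,1].$$

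Put $d_k=\max\{|t_k|,|2t_k-t_{k-1}|\}$. By convexity it is enough to check $\tau_k=0$ and $\tau_k=1$, and this gives $d_{k+1}\le d_k+2\delta_k$. Hence $|t_{n+1}|\le4n\epsilon^2=\frac12$, and

$$\mathcal R(x_{n+1})=\frac{\|Ax_{n+1}\|}{\sqrt2}\ge\frac1{8\sqrt n}.$$

On the same family of problems, Algorithm 3.1 has residual at most $c_*/n$ after $n$ rounds.
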